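\documentclass[reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}
\newcommand{\info}{\mathcal{I}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ind}{\mathbf{1}}
\allowdisplaybreaks

\title{Posterior-to-Posterior Semantics for a Whole Population:\\ How Many People Can One Short Release Expose?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The posterior-to-posterior semantics of Kifer et al.\ compare an attacker's belief about one person with the belief that would result if that person's record were resampled given all the others. We ask how far these guarantees improve when one correct, arbitrarily correlated prior must serve for all $n$ people and the release carries $o(n)$ information.

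For the ratio of posteriors alone, there is no improvement over the case of one target whose attacker knows all other records. The law of that target's ratio, averaged over the true record, can be approximated for everyone at once. The mechanism that does so has the same pure, approximate, R\'enyi, zero-concentrated or $f$-differential privacy parameters, and its information content is bounded independently of $n$.

For confident inferences there is an improvement, even without noise. For $\epsilon\ge\log 2$ and an integer $m\ge2$, the largest limiting expected fraction of people whose true attribute receives posterior at least $1/m$ and ratio at least $e^\epsilon$ lies between $(m-1)/(e^\epsilon+m)$ and $(m-1)/(e^\epsilon+m-2)$. Up to $o(1)$, resampling multiplies the average error rate of a guessing attack by at most $3/2$ and preserves at least the cube of its accuracy. The constant and the exponent are optimal. The general lower bounds use records with auxiliary fields.
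\end{abstract}

\section{Introduction}\label{sec:intro}

Kifer et al.\ \cite{source} explain the protections of the 2020 United States Census through a comparison of two worlds. In the actual world, a mechanism runs on the collected data. In the counterfactual world, the target's record is first replaced by a draw from the attacker's prior, conditioned on everyone else's records. The ratio of the attacker's two posteriors is meant to isolate the effect of the target's participation. Pure $\epsilon$-differential privacy bounds this ratio by $e^\epsilon$. Under $\rho$-zero-concentrated differential privacy (zCDP) and a correct prior, the ratio for the true record reaches $e^\epsilon$ with probability at most $e^{-(\epsilon-\rho)^2/(4\rho)}$, for every $\epsilon>\rho$ \cite[Theorems 7.1 and 7.5]{source}.

These guarantees concern one target, and the natural worst case is an attacker who knows every other record. No attacker can be in that position with respect to two uncertain targets. An agency might therefore hope for a much better bound on the \emph{fraction of the population} that one attacker can breach, at least when the release is far smaller than the data. For independent records this is easy to prove. We study arbitrary correlations. Throughout, the prior is correct and is the same for all targets, the counterfactual is the resampling one just described, and $\info$ is the mutual information between the data and the release.

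\begin{itemize}
\item \emph{The ratio alone.} Take any mechanism, and one target whose attacker knows the other records. We construct an equally private mechanism and an exchangeable prior under which the ratio of \emph{every} person has approximately the law of that target's ratio (averaged over the true record), although $\info$ stays bounded as $n\to\infty$. This holds for each of the five standard privacy definitions treated in \cite{source} (Theorem \ref{thm:transfer}).

\item \emph{Confident inferences.} Count a breach only if the ratio is at least $e^\epsilon\ge2$ and the actual posterior of the true value is at least $\tau\in(0,1)$. For any mechanism, private or not, the expected fraction of people breached is at most
\[
\frac{1-\tau}{1+\tau(e^\epsilon-2)}+\frac{4}{1-\tau}\sqrt{\frac{\info}{2n}}
\]
(Theorem \ref{thm:confident}). When $1/\tau$ is an integer, releases of bounded length attain $(1-\tau)/(1+\tau e^\epsilon)$ (Theorem \ref{thm:lower}).

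\item \emph{Guessing attacks.} Suppose $\info=o(n)$ and an attack has average accuracy $x$. Up to $o(1)$, its counterfactual accuracy is at least $(3x-1)/2$ and at least $x^3$. The first bound is exact for every $x\ge1/2$, and the second is asymptotically exact as $x\to0$ (Theorems \ref{thm:guess} and \ref{thm:guesslower}).
\end{itemize}

The lower bounds in the last two items allow records to contain auxiliary fields besides the sensitive attribute. They follow from a characterization of the information per person that a pattern of attack outcomes requires (Theorem \ref{thm:template}).

Section \ref{sec:informal} introduces the question through examples, and Section \ref{sec:notation} fixes notation. Sections \ref{sec:ratio} and \ref{sec:confident} treat the ratio alone and confident inferences. Section \ref{sec:tight} gives the lower bounds, and Section \ref{sec:census} evaluates the upper bounds on census tables. Related work and conclusions appear in Sections \ref{sec:related} and \ref{sec:conc}. Proofs are in the appendix.

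\section{Informal Introduction to Population Semantics}\label{sec:informal}

A release of a few bits cannot say much about each of a million independent people. With correlated records it can, for instance by revealing a trait that they all share. But a shared trait is also revealed when any one person, say Robin, is resampled, so it does not count as a breach of Robin's privacy. This suggests that a short release has a ratio near one for almost everyone. A single bit refutes the suggestion.

\begin{example}[A close vote]\label{ex:vote}
Each of $n=2k+1$ people holds a bit. The prior is uniform over datasets with $k$ or $k+1$ ones, and the release is the majority bit. In the actual world, Robin agrees with the released bit with probability $(k+1)/n$.

Now resample Robin's record. If Robin is in the minority, the other records force Robin's bit and nothing changes. If Robin is in the majority, the others are tied and the release becomes a fresh coin. So Robin agrees with the counterfactual release with probability $(k+1)/(2n)$. Everyone in the majority, more than half of the population, has a ratio of exactly $2$.
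\end{example}

Here the attacker is only about $50\%$ confident. We will see that the three numbers in the example (half of the people, confidence one half, ratio two) lie exactly on the boundary of what a short release can do. No such boundary exists for one person. Publishing Robin's uniformly distributed $N$-valued record gives confidence $1$ and ratio $N$ with certainty.

The boundary also depends on the choice of counterfactual. Kifer et al.\ \cite[Section 7.2]{source} list two alternatives to resampling: dropping the record, and replacing it with a default. Neither has such a boundary.

\begin{example}[Other counterfactuals]\label{ex:default}
Let $n\ge2$ and let $B$ be uniform modulo $N$. Person $i$ holds $(B,Z_i)$, where the $Z_i$ are uniform subject to $\sum_iZ_i=B$. The release is $\sum_iZ_i$ modulo $N$. If any one record is dropped or set to a default, the release is independent of $B$. Under those counterfactuals, the inference about $B$ has confidence $1$ and ratio $N$ for everyone. Under resampling the ratio is $1$.
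\end{example}

\section{Notation}\label{sec:notation}

The dataset $X=(X_1,\dots,X_n)$ has records in a finite set and is drawn from the attacker's prior. We write $X_{-i}$ for the records other than $X_i$. Neighboring datasets differ by the modification of one record. A mechanism $M$ produces $Y=M(X)$, and $\omega$ denotes a value of $Y$. We set $\info=I(X;Y)$. Logarithms are natural, $\TV$ is total variation distance, and $[m]=\{1,\dots,m\}$.

The dataset $X^{(i)}$ is $X$ with its $i$th record redrawn from the conditional law of $X_i$ given $X_{-i}$. The counterfactual output is $Y^{(i)}=M(X^{(i)})$, computed with fresh randomness. The \emph{attribute} $B_i$ is any function of $X_i$, possibly the whole record. The actual and counterfactual posteriors are
\[
p_i(b\mid\omega)=P(B_i=b\mid Y=\omega),\qquad q_i(b\mid\omega)=P(B_i=b\mid Y^{(i)}=\omega).
\]
Given $X_{-i}$, the output $Y^{(i)}$ is independent of $X_i$ and has the same law as $Y$. Hence $Y$ and $Y^{(i)}$ have the same marginal law, and
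\begin{equation}\label{eq:cf}
q_i(b\mid Y)=E\big[\,P(B_i=b\mid X_{-i})\ \big|\ Y\,\big].
\end{equation}

\begin{definition}[Loss and confident breach]
The \emph{loss} of person $i$ is the log-ratio at the true value,
$\Lambda_i=\log\big(p_i(B_i\mid Y)/q_i(B_i\mid Y)\big)$. The probability of a \emph{confident breach} is
\[
\delta_i(\epsilon,\tau)=P\big(\Lambda_i\ge\epsilon\ \text{ and }\ p_i(B_i\mid Y)\ge\tau\big).
\]
\end{definition}

The expected fraction of people breached is $\frac1n\sum_i\delta_i(\epsilon,\tau)$.

\section{Semantics Without a Confidence Threshold}\label{sec:ratio}

Suppose first that the records are independent. Then $q_i$ is the prior, so $\sum_iE\Lambda_i=\sum_iI(B_i;Y)\le\info$. Since $Ee^{-\Lambda_i}\le1$, Markov's inequality for the nonnegative variable $\Lambda_i-1+e^{-\Lambda_i}$ gives
\[
\sum_iP(\Lambda_i\ge\epsilon)\le\frac{\info}{\epsilon-1+e^{-\epsilon}}\qquad(\epsilon>0).
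\]
The expected \emph{number} of people with a large loss is thus controlled by $\info$. We now show that correlation removes this benefit entirely.

Our benchmark is the setting of \cite[Section 7.4.1]{source}. There is a mechanism $M_0$ and one target, all other records are known, and the target's record $Z$ has a prior $\mu$. If $U$ is the output of $M_0$, the target's loss is
\[
\Lambda^*=\log\frac{\mu(Z\mid U)}{\mu(Z)},
\]
where both $Z$ and $U$ are random.

\begin{theorem}\label{thm:transfer}
Let $M_0$ satisfy pure, approximate, R\'enyi, zero-concentrated or $f$-differential privacy \cite{dmns,ourdata,rdp,zcdp,gdp}. Let $\Lambda^*$ be as above and let $\gamma>0$. There is an integer $d$ such that, for all sufficiently large $n$, there are an exchangeable prior on $\{0,\dots,d\}^n$ and a mechanism $M$ with the following properties, where $B_i=X_i$.
\begin{enumerate}
\item $M$ satisfies the same privacy definition as $M_0$, with the same parameters.
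\item $\info\le d\log2$.
\item For every person $i$ and every real $\epsilon$,
\[
P(\Lambda^*\ge\epsilon+\gamma)-\gamma\ \le\ P(\Lambda_i\ge\epsilon)\ \le\ P(\Lambda^*\ge\epsilon-\gamma)+\gamma.
\]
\end{enumerate}
\end{theorem}

So any $(\epsilon,\delta)$ curve that bounds the breached fraction for all short private releases must also bound the loss of a single target facing a fully informed attacker.

\begin{example}[The zCDP exponent]
Let $M_0$ be the $\rho$-zCDP Gaussian mechanism for one bit, and let $\mu(1)=e^{-\epsilon}/2$. If $Z=1$ and the likelihood ratio is at least $2e^\epsilon$, then $\Lambda^*\ge\epsilon$. This event has probability
$\frac12e^{-\epsilon}\,\Phi\big((\rho-\epsilon-\log2)/\sqrt{2\rho}\big)$, where $\Phi$ is the standard normal distribution function. For fixed $\rho$ and large $\epsilon$, this is $e^{-\epsilon^2/(4\rho)-O(\epsilon)}$. By Theorem \ref{thm:transfer}, the leading exponent in \cite[Theorem 7.5]{source} cannot be improved for the population average, even when $\info$ is bounded independently of $n$.
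\end{example}

The prior in Theorem \ref{thm:transfer} describes an attacker who knows each of $d$ counts to within one person. It has a similar effect on ordinary noisy counts.

\begin{theorem}\label{thm:gauss}
Let $B_i=X_i$.
\begin{enumerate}
\item Let $M$ release the counts of the values $1,\dots,d$ with independent $N(0,1/\rho)$ noise, so that $M$ satisfies $\rho$-zCDP. For each $\gamma>0$ there is a $d$ such that, for all sufficiently large $n$, some exchangeable prior satisfies conclusions 2 and 3 of Theorem \ref{thm:transfer} with $\Lambda^*\sim N(\rho/2,\rho)$.
\item If a mechanism adds spherical Gaussian noise to a vector query and satisfies $\rho$-zCDP, then $E\Lambda_i\le\rho/2$ for every prior and every $i$.
\end{enumerate}
\end{theorem}

The limiting law shared by everyone therefore has the largest mean that Gaussian noise permits for anyone.

\begin{remark}
In both constructions, the actual posterior of each value in $[d]$ is within a factor $1+O(d/n)$ of its prior. The attacker learns almost nothing about any individual. The ratio is large because resampling leaves a gap in the target's cell, which makes the \emph{counterfactual} release informative. A large posterior-to-posterior ratio is therefore not, by itself, evidence that something was learned about the target.
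\end{remark}

\section{Semantics for Confident Inferences}\label{sec:confident}

The attacker of Section \ref{sec:ratio} assigns the true record a probability of only about $1/d$. This section shows that low confidence is unavoidable when many people have a large loss. The results hold for every prior and every mechanism. Their error terms are
\[
\eta_i=\sqrt{\tfrac12\,I(B_i;Y\mid B_1,\dots,B_{i-1})}.
\]
The chain rule gives $\sum_i\eta_i^2\le\info/2$. Consequently,
\begin{equation}\label{eq:eta}
\frac1n\sum_i\eta_i\le\sqrt{\frac{\info}{2n}},\qquad\#\{i:\eta_i>\eta\}\le\frac{\info}{2\eta^2}\quad\text{for every }\eta>0.
\end{equation}
Each bound below thus holds with a small error both on average and for all but $O(\info)$ individuals.

\subsection{A General Inequality}

Define
\[
g(t)=\begin{cases}1-t/2,&0\le t\le1,\\ 1/(1+t^2),&t\ge1,\end{cases}
\qquad\Psi(x,z)=x\,g(z/x),\qquad\Psi(0,z)=0.
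\]

\begin{theorem}\label{thm:master}
Let $L$ map each output to a set of candidate values for $B_i$. Put
\[
h=P(B_i\in L(Y)),\qquad h'=P(B_i\in L(Y^{(i)})),\qquad s=E|L(Y)|.
\]
If $x=h-\eta_i$ is positive, then
\[
h'\ge\Psi\Big(x,\sqrt{(1-x)(s-x)}\Big).
\]
\end{theorem}

The proof compares two levels of conditioning. Given the \emph{earlier} attributes, the release is nearly independent of $B_i$, so a short list can succeed only on values that are already likely. Given \emph{all} other records, the counterfactual release is exactly independent of $B_i$, so it hits those likely values by coincidence.

\subsection{Confident Breaches}

\begin{theorem}\label{thm:confident}
For $\epsilon\ge\log2$, $\tau\in(0,1)$ and every person $i$,
\[
\delta_i(\epsilon,\tau)\le\frac{1-\tau}{1+\tau(e^\epsilon-2)}+\frac{4\eta_i}{1-\tau}.
\]
\end{theorem}

Without the error term, this is a symmetric trade-off between the attacker's confidence and the breach probability $\delta$:
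\[
\frac{\delta}{1-\delta}\cdot\frac{\tau}{1-\tau}\cdot(e^\epsilon-1)\le1.
\]
The number of possible attribute values does not appear. Example \ref{ex:vote} gives equality as $n\to\infty$.

\subsection{Guessing Attacks}

A reconstruction or attribute-inference attack makes one guess per person. For such attacks the relevant function is
\[
\Gamma(x)=\begin{cases}0,&x\le0,\\[2pt] \dfrac{x^3}{x^2+(1-x)^2},&0\le x\le1/2,\\[8pt] \dfrac{3x-1}{2},&1/2\le x\le1.\end{cases}
\]

\begin{theorem}\label{thm:guess}
Let $\psi_i(Y)$ be a guess for $B_i$. Let $h_i=P(\psi_i(Y)=B_i)$ and $h_i'=P(\psi_i(Y^{(i)})=B_i)$, with population averages $\bar h$ and $\bar h'$. Then $h_i'\ge\Gamma(h_i-\eta_i)$ for every $i$. With $\eta=\sqrt{\info/(2n)}$, we also have $\bar h'\ge\Gamma(\bar h-\eta)$, and in particular
\[
1-\bar h'\le\tfrac32\,(1-\bar h+\eta)\qquad\text{and}\qquad\bar h'\ge(\bar h-\eta)^3.
\]
\end{theorem}

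The attacker in \cite{source} knows which world is in effect and may change the guessing rule accordingly. The best rule for the counterfactual world does at least as well as $\psi_i$, so the theorem covers that attacker too.

\section{Tightness of the Semantics}\label{sec:tight}

\subsection{From One Person to Everyone}

We reduce the design of an $n$-person prior to a problem about four random variables.

\begin{definition}[Template]
A \emph{template} is a finitely valued tuple $(\Theta,W,B,G)$ in which $\Theta$ is a function of $W$. Let $G'$ be drawn from the law of $G$ given $W$, conditionally independently of $(B,G)$. The template's \emph{actual table} is the law of $(B,G)$, its \emph{counterfactual table} is the law of $(B,G')$, and its \emph{cost} is $I(B;G\mid\Theta)$.
\end{definition}

Here $B$ stands for an attribute, $G$ for the result of an attack, $W$ for what the other records reveal, and $\Theta$ for a feature of the population.

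An \emph{instance} consists of a prior, a mechanism, attributes $B_i$ in a common finite set, and attack functions $\psi_i$ with a common finite range. Its two tables are the averages over $i$ of the laws of $(B_i,\psi_i(Y))$ and of $(B_i,\psi_i(Y^{(i)}))$.

\begin{theorem}\label{thm:template}\leavevmode
\begin{enumerate}
\item The two tables of any instance are those of a template with cost at most $\info/n$.
\item Given a template with cost $0$ and any $n\ge2$, there are a prior, attributes and a deterministic mechanism such that, for every $i$, the pair $(B_i,Y)$ has the law of $(B,G)$ and the pair $(B_i,Y^{(i)})$ has the law of $(B,G')$.
\item Given a template with cost $R$, there are instances with deterministic mechanisms and entropy $H(Y)\le nR+o(n)$ whose two tables converge to those of the template as $n\to\infty$.
\end{enumerate}
In parts 2 and 3, each record contains $O(n)$ auxiliary bits besides the attribute.
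\end{theorem}

Up to taking limits, the information per person needed for a pair of tables is therefore the least cost of a template that has them.

\subsection{Lower Bounds}

Suitable templates of cost zero give the next two theorems. Both inherit the auxiliary fields of Theorem \ref{thm:template}.

\begin{theorem}\label{thm:lower}
Let $N\ge m\ge2$ be integers and let $\epsilon>0$. For every $n\ge2$ there are a prior, attributes that are each uniform on $[N]$, and a deterministic mechanism whose output is a subset of $[N]$, such that
\[
\delta_i(\epsilon,1/m)\ge\frac{m-1}{e^\epsilon+m}\qquad\text{for every }i.
\]
For $\epsilon=\log2$, the right side can be replaced by $(m-1)/m$.
\end{theorem}

At $\tau=1/m$, the main term of Theorem \ref{thm:confident} is $(m-1)/(e^\epsilon+m-2)$. It is thus exact at $\epsilon=\log2$, and within a factor $1+2/(e^\epsilon+m-2)$ of the truth for larger $\epsilon$. Since $N$ is arbitrary, these breaches can involve real learning: the attacker's belief rises from $1/N$ to $1/m$.

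\begin{theorem}\label{thm:guesslower}
Let $x\in(0,1/3]\cup[1/2,1]$. There are a number $x'$ and an integer $N$ such that the following holds for every $n\ge2$. For some prior, attributes, and deterministic mechanism with outputs in $[N]$, the best guess of every $B_i$ has accuracy $x$ in the actual world and $x'$ in the counterfactual world. Moreover:
\begin{enumerate}
\item if $x\ge1/2$, then $x'=(3x-1)/2$;
\item if $x\le1/3$ and $m=\lfloor1/x\rfloor$, then $x'\le1/\big(m^2(m-2)\big)=(1+O(x))\,x^3$.
\end{enumerate}
\end{theorem}

Auxiliary fields are not needed in Example \ref{ex:vote}. They are also not needed to approach the main term of Theorem \ref{thm:confident} when $\epsilon$ is large.

\begin{example}[An exact table of counts]
Let $n=mk$, let records lie in $[m]$, let $B_i=X_i$, and release the exact histogram. Suppose $e^\epsilon>m-1$ and put $w=1/(e^\epsilon-m+1)$. The prior gives weight $1$ to each dataset in which all counts equal $k$. It gives weight $w$ to each dataset in which one count is $k+1$, one is $k-1$, and the rest are $k$. Other datasets have weight $0$.

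Suppose that cell $v$ is reported with count $k+1$. Then $p_i(v\mid Y)=(k+1)/n>1/m$. The probability $P(X_i=v\mid X_{-i})$ is $w/(1+(m-1)w)=e^{-\epsilon}$ if $X_i=v$, and is $0$ otherwise. By \eqref{eq:cf}, everyone in cell $v$ has loss exactly $\epsilon$. Each of the $m(m-1)$ unbalanced histograms is $wk/(k+1)$ times as likely as the balanced one. Hence
\[
\liminf_{k\to\infty}\delta_i(\epsilon,1/m)\ge\frac{(m-1)w}{1+m(m-1)w}=\frac{m-1}{e^\epsilon+(m-1)^2}.
\]
\end{example}

\begin{remark}
The order $\sqrt{\info/n}$ of the error in Theorem \ref{thm:guess} is necessary. Let $B$ be a uniform bit, let $\Theta$ be constant, and let $0<\xi<1/2$. With probability $1/2+\xi$, set $G=B$ and let $W$ be a fixed symbol. Otherwise set $G=1-B$ and $W=(B,G)$. This template has cost at most $4\xi^2$. Its actual accuracy is $h=1/2+\xi$, and its counterfactual accuracy is $h/2=\Gamma(h)-\xi$. Part 3 of Theorem \ref{thm:template} turns it into instances.
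\end{remark}

\section{Application to Census Tabulations}\label{sec:census}

Suppose that a release is computed, with or without noise, from a histogram with $d$ cells. There are at most $\binom{n+d}{d}$ such histograms, so $\info\le d\log\big(e(n+d)/d\big)$ under every prior. This includes priors conditioned on external data, provided that the same external data are used for all targets.

The 2020 population was $n=331{,}449{,}281$, and the most detailed person query in the redistricting data has $2{,}016$ cells \cite{source}. Table \ref{tab:census} evaluates Theorem \ref{thm:guess} for this query, treating each row as a separate release.

\begin{table}[h]
\centering
\begin{tabular}{|l|r|c|c|}\hline
Geography & Cells & $\sqrt{\info/(2n)}$ is at most & Counterfactual accuracy is at least\\\hline
Nation & $2{,}016$ & $0.0063$ & $0.91$\\
50 states and D.C. & $102{,}816$ & $0.038$ & $0.86$\\\hline
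\end{tabular}
\caption{Guarantees for an attack on any attribute with average actual accuracy $0.95$, under any correct prior.}\label{tab:census}
\end{table}

At these levels, most of the accuracy of a highly accurate attack would survive the resampling of its target. At the block level there are more cells than people, and the calculation gives nothing. Nor do the bounds replace differential privacy at coarse levels. They allow exceptional individuals, and they require a correct prior.

\section{Related Work}\label{sec:related}

Kasiviswanathan and Smith \cite{ks}, building on ideas of Dwork and McSherry, formalized posterior-to-posterior comparisons with a default record. Their theorem for approximate differential privacy covers all individuals by a union bound and makes no use of the size of the release. The resampling counterfactual and the ratio studied here are from Kifer et al.\ \cite{source}.

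Later work bounds the posterior risk of a single target \cite{kazan,sorensen} and finds optimal conversions from R\'enyi and zero-concentrated guarantees to hypothesis-testing guarantees \cite{riess,cpa}. Those bounds are functions of privacy parameters and do not apply to exact releases. We know of no earlier bounds on the population average of the resampling ratio in terms of the size of the release, under arbitrary priors.

The effect of correlation on privacy is studied by Kifer and Machanavajjhala \cite{nfl} and by Ghosh and Kleinberg \cite{gk}. Bassily et al.\ \cite{bgks} obtain guarantees for noiseless releases under restricted classes of priors. Cuff and Yu \cite{cuffyu} measure privacy by $I(X_i;Y\mid X_{-i})$, a quantity that we use to prove Theorem \ref{thm:gauss}.

Several tools are borrowed. Using the chain rule to find a conditioning that gives approximate independence is the idea behind the pinning and correlation-rounding lemmas \cite{montanari,rt}. The auxiliary fields in Theorem \ref{thm:template} are ordinary additive secret shares. Part 3 of that theorem uses Wyner's soft-covering lemma \cite{wyner} in the manner of channel synthesis \cite{cuff}.

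\section{Conclusions}\label{sec:conc}

We examined how far resampling-based posterior-to-posterior guarantees improve for a short release when one correct prior must serve for everyone. The ratio alone can be as bad for every person as it is, on average, for one target of a fully informed attacker. Once confidence is taken into account, all short releases obey the same nearly tight trade-off.

Three gaps remain. The denominators in Theorems \ref{thm:confident} and \ref{thm:lower} differ by $2$ when $\epsilon>\log 2$, and we proved the lower bound only for integer $1/\tau$. We did not find the exact guessing curve in closed form below accuracy $1/2$. We also do not know whether Theorem \ref{thm:template} holds, even approximately, for records whose size does not grow with $n$.

\clearpage
\appendix

\section{Proofs from Section \ref{sec:ratio}}

\begin{proof}[Proof of Theorem \ref{thm:transfer}]
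Let $Q_z$ be the law of $U$ given $Z=z$. Take $n\ge2d$ and put $k=\lfloor n/d\rfloor$.

\medskip\noindent\emph{The mechanism.} For a dataset $x$, let $A(x)$ be the set of values $j\in[d]$ that occur fewer than $k$ times. The mechanism draws $U$ from $\sum_z\mu(z)Q_z$, independently of the data. Given $U$, it draws $Z_1,\dots,Z_d$ independently, with
\[
Z_j\sim\mu\ \text{ if }j\in A(x),\qquad Z_j\sim\mu(\cdot\mid U)\ \text{ if }j\notin A(x).
\]
It outputs $Y=(U,Z_1,\dots,Z_d)$. The output depends on the data only through a subset of $[d]$, which proves conclusion 2.

\medskip\noindent\emph{Privacy.} Each of the five definitions requires every ordered pair of neighboring output laws to be in some class of admissible pairs. Each class contains all pairs of equal laws. It is closed under applying the same randomized map to both laws, and under mixing pairs with common weights. These are the standard post-processing and convexity properties; see \cite[Sections 4 and 5]{source}. Every pair $(Q_z,Q_{z'})$ is admissible. Attach the label $(z,z')$ and mix with weights $\mu(z)\mu(z')$. This shows that the following pair of laws of $(z,z',u)$ is admissible:
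\begin{equation}\label{eq:pair}
\big(\ \mu(z)\mu(z')Q_z(du),\quad\mu(z)\mu(z')Q_{z'}(du)\ \big).
\end{equation}
Under the first law, given $u$, the variables $z$ and $z'$ are independent with laws $\mu(\cdot\mid u)$ and $\mu$. Under the second, these two laws are exchanged.

Let $x'$ arise from $x$ by changing one record from $j$ to $j'$. Only $j$ can enter the set $A$, and only $j'$ can leave it. Apply the following map to \eqref{eq:pair}. Set $U=u$. If $j$ enters, set $Z_j=z$. If $j'$ leaves, set $Z_{j'}=z'$. Draw every remaining coordinate from its law given $U$, which is the same for $x$ and $x'$. The resulting pair consists of the laws of $M(x)$ and $M(x')$. This proves conclusion 1.

\medskip\noindent\emph{The prior.} Fix $\lambda\in(0,1)$. Include each $j\in[d]$ in $A$ independently with probability $\lambda$, and write $\nu(A)$ for the probability of the resulting set. Define counts
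\[
S_j=k-\ind\{j\in A\}\quad(j\in[d]),\qquad S_0=n-dk+|A|\le2d.
\]
Let $X$ be uniform among datasets with these counts. Then $A(X)=A$, and the joint law of $(A,Y)$ does not depend on $n$. Since $P(X_i=r\mid A)=S_r/n$,
\begin{equation}\label{eq:flat}
\frac{k-1}{n}\le p_i(r\mid Y)\le\frac kn\qquad(r\in[d]).
\end{equation}
We prove conclusion 3 by taking three limits in turn.

\medskip\noindent\emph{First limit: $n\to\infty$.} Given $X_{-i}$, a value $r$ is possible only if adding it yields the counts of some set $A'$. Its probability is then proportional to $\nu(A')$ times the completed count of $r$. Suppose that $X_i=b\in[d]$.
\begin{itemize}
\item If $b\in A$, then $X_{-i}$ contains $k-2$ copies of $b$, and only $r=b$ is possible.
\item If $b\notin A$, each $r\in A\cup\{b\}$ is possible and has weight $\nu(A)k$. The only other possibility is $r=0$, with weight at most $2d\,\nu(A)\lambda/(1-\lambda)$.
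\end{itemize}
As $n\to\infty$, the resampled record in the second case becomes uniform on $A\cup\{b\}$. Also, $X_i$ becomes uniform on $[d]$ and independent of $(A,Y)$, in total variation. For $r\in[d]$ we obtain
\[
d\cdot E\big[P(X_i=r\mid X_{-i})\ \big|\ A\big]\ \longrightarrow\ V_r:=\frac{1+d\,\ind\{r\in A\}}{1+|A|}.
\]
Indeed, the limit is $1+(d-|A|)/(1+|A|)$ if $r\in A$, and $1/(1+|A|)$ otherwise. By \eqref{eq:cf}, \eqref{eq:flat} and the symmetry among the cells, $e^{-\Lambda_i}$ converges in law to $E[V_1\mid Y]$.

\medskip\noindent\emph{Second limit: $d\to\infty$.} We have $\frac1d\sum_rV_r=1$, so $EV_1=1$. Realize the sets $A$ for all $d$ on one sequence of coin flips. By the law of large numbers, $V_1\to\ind\{1\in A\}/\lambda$ almost surely. The limit also has mean $1$, so the convergence holds in $L^1$ by Scheff\'e's lemma. Hence the $L^1$ distance between $E[V_1\mid Y]$ and $P(1\in A\mid Y)/\lambda$ tends to zero. The set $A$ is independent of $U$, and the pairs $(\ind\{j\in A\},Z_j)$ are independent given $U$. Bayes' rule therefore gives
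\begin{equation}\label{eq:bayes}
\frac{P(1\in A\mid Y)}{\lambda}=\frac{\mu(Z_1)}{(1-\lambda)\mu(Z_1\mid U)+\lambda\mu(Z_1)}.
\end{equation}

\medskip\noindent\emph{Third limit: $\lambda\to0$.} The law of $(Z_1,U)$ is within $\lambda$ of the law of $(Z,U)$ in total variation. So \eqref{eq:bayes} converges in law to $e^{-\Lambda^*}$, which lies in $(0,\infty)$ almost surely.

Choose $\lambda$ small, then $d$ large, then $n$ large. The L\'evy distance between the laws of $\Lambda_i$ and $\Lambda^*$ is then less than $\gamma$. By exchangeability this holds for all $i$, which gives conclusion 3.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
For part 1, use the prior above and let $Z_j$ be the $j$th noisy count minus $k$. Given $A$, the $Z_j$ are independent. Their density $f_0$ is that of $N(0,1/\rho)$ for $j\notin A$, and their density $f_1$ is that of $N(-1,1/\rho)$ for $j\in A$. The bound on $\info$ and the first two limits are unchanged. The right side of \eqref{eq:bayes} becomes $f_1(Z_1)/\big((1-\lambda)f_0(Z_1)+\lambda f_1(Z_1)\big)$. The limiting loss is thus $\log\big(f_0(Z_1)/f_1(Z_1)\big)=\rho Z_1+\rho/2$ with $Z_1\sim f_0$. Its law is $N(\rho/2,\rho)$.

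For part 2, let $Y=v(X)+N(0,\sigma^2\mathrm{Id})$. The zCDP condition says that $\|v(x)-v(x')\|^2\le2\rho\sigma^2$ for neighbors $x,x'$. The mean $E\Lambda_i$ is the Kullback--Leibler divergence of the law of $(X_i,Y)$ from that of $(X_i,Y^{(i)})$. Adjoining $X_{-i}$ to both can only increase it, and gives $I(X_i;Y\mid X_{-i})$. Compare $Y$ with a Gaussian centered at $E[v(X)\mid X_{-i}]$ to get
\[
I(X_i;Y\mid X_{-i})\le\frac{E\big\|v(X)-E[v(X)\mid X_{-i}]\big\|^2}{2\sigma^2}=\frac{E\|v(X)-v(X^{(i)})\|^2}{4\sigma^2}\le\frac\rho2.\qedhere
\]
\end{proof}

\section{Proofs from Section \ref{sec:confident}}

The function $g$ is positive, decreasing and convex; both pieces have value $1/2$ and slope $-1/2$ at $t=1$. It satisfies $g(t)\le1/(1+t^2)$, because $(1-t/2)(1+t^2)=1-t(1-t)^2/2$. On the nonnegative quadrant, $\Psi$ is therefore convex and positively homogeneous, hence subadditive. It is nondecreasing in its first argument and nonincreasing in its second.

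\begin{proof}[Proof of Theorem \ref{thm:master}]
Let $\Theta=(B_1,\dots,B_{i-1})$, a function of $X_{-i}$. Let $F(a,c)=a^2/(a+c)$, with $F(0,0)=0$. This function is convex on the nonnegative quadrant. Fix a value $b$, and consider the $2\times2$ probability table of the events $\{B_i=b\}$ and $\{b\in L(Y)\}$. The first subscript of an entry refers to the first event.

\medskip\noindent\emph{Conditioning on all other records.} Let $(r_{11},r_{10},r_{01},r_{00})$ be the table given $X_{-i}$. By conditional independence,
\[
P\big(B_i=b,\ b\in L(Y^{(i)})\ \big|\ X_{-i}\big)=(r_{11}+r_{10})(r_{11}+r_{01})\ge r_{11}(1-r_{00})\ge F(r_{11},r_{00}).
\]
The last step uses $(1-r_{00})(r_{11}+r_{00})=r_{11}+r_{00}(1-r_{11}-r_{00})\ge r_{11}$. Let $(t_{11},t_{10},t_{01},t_{00})$ be the table given $\Theta$. Jensen's inequality yields
\begin{equation}\label{eq:jensen}
P\big(B_i=b,\ b\in L(Y^{(i)})\ \big|\ \Theta\big)\ge F(t_{11},t_{00}).
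\end{equation}

\medskip\noindent\emph{Removing positive covariance.} Let $\Delta_b=\max\{0,\,t_{11}t_{00}-t_{10}t_{01}\}$. This is the positive part of the covariance of the two events given $\Theta$. Define
\[
u_{11}=t_{11}-\Delta_b,\quad u_{00}=t_{00}-\Delta_b,\quad u_{10}=t_{10}+\Delta_b,\quad u_{01}=t_{01}+\Delta_b.
\]
If $\Delta_b>0$, this is the product table with the same margins. In all cases its entries are nonnegative and $u_{11}u_{00}\le u_{10}u_{01}$. The derivative of $F$ in the direction $(1,1)$ is $2ac/(a+c)^2\ge0$. So, when $u_{11}>0$,
\begin{equation}\label{eq:cell}
F(t_{11},t_{00})\ge F(u_{11},u_{00})\ge\frac{u_{11}}{1+u_{10}u_{01}/u_{11}^2}\ge\Psi\big(u_{11},\sqrt{u_{10}u_{01}}\big).
\end{equation}
The inequality between the outer terms also holds when $u_{11}=0$.

\medskip\noindent\emph{Summing over values.} Let $D=E\sum_b\Delta_b$. Then
\[
E\sum_bu_{11}=h-D,\qquad E\sum_bu_{10}=1-h+D,\qquad E\sum_bu_{01}=s-h+D.
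\]
Combine \eqref{eq:jensen} with \eqref{eq:cell}, sum over $b$, and average over $\Theta$. The properties of $\Psi$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:sum}
h'\ge\Psi\Big(h-D,\sqrt{(1-h+D)(s-h+D)}\Big).
\end{equation}
The events $\{B_i=b,\ b\in L(Y)\}$ are disjoint for different $b$. So $\sum_b\Delta_b$ is at most the total variation distance, given $\Theta$, between the law of $(B_i,Y)$ and the product of its marginals. Pinsker's and Jensen's inequalities give $D\le\eta_i$. The right side of \eqref{eq:sum} is nonincreasing in $D$, so we may replace $D$ by $\eta_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:confident}]
Write $\delta=\delta_i(\epsilon,\tau)$, $\eta=\eta_i$, $K=e^\epsilon\ge2$ and $u=(1-\tau)/\tau$. Put $y=\delta-(4+1/u)\eta$. Since $4+1/u\le4/(1-\tau)$, it suffices to prove
\[
y\le\frac{u}{u+K-1}=\frac{1-\tau}{1+\tau(K-2)}.
\]
We may assume $y>0$, so that $\delta>4\eta$. Let
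\[
L(\omega)=\{b:\ p_i(b\mid\omega)\ge\tau\ \text{ and }\ p_i(b\mid\omega)\ge Kq_i(b\mid\omega)\}.
\]
In the notation of Theorem \ref{thm:master}, $h=\delta$ and $s\le\delta/\tau$. Since $Y$ and $Y^{(i)}$ have the same law, $h'\le\delta/K$. The theorem gives
\[
\delta/K\ge\Psi(\delta-\eta,z),\qquad\text{where }z=\sqrt{(1-\delta+\eta)(u\delta+\eta)}.
\]
The tangent to $g$ at $\sqrt{K-1}\ge1$ shows that $K^2\Psi(x,z)\ge(3K-2)x-2z\sqrt{K-1}$. Therefore
\[
2z\sqrt{K-1}\ge2(K-1)\delta-(3K-2)\eta\ge2(K-1)(\delta-2\eta),
\]
where the last step uses $K\ge2$. The number $\delta-2\eta$ is the arithmetic mean of $y$ and $\delta+\eta/u$. Hence
\[
(K-1)\,y\,(\delta+\eta/u)\le(K-1)(\delta-2\eta)^2\le z^2\le(1-y)\,u\,(\delta+\eta/u).
\]
Thus $(K-1)y\le u(1-y)$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:guess}]
On $[0,1]$ we have $\Gamma(x)=\Psi(x,1-x)$. Theorem \ref{thm:master} with $L=\{\psi_i\}$ and $s=1$ gives $h_i'\ge\Gamma(h_i-\eta_i)$. The function $\Gamma$ is convex and nondecreasing on $(-\infty,1]$. So Jensen's inequality and \eqref{eq:eta} give $\bar h'\ge\Gamma(\bar h-\eta)$.

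By convexity, $\Gamma(x)\ge(3x-1)/2$ everywhere. The bound $\Gamma(x)\ge x^3$ is immediate for $x\le1/2$. On $[1/2,1]$ it holds at both endpoints, and $\Gamma(x)-x^3$ is concave there.
\end{proof}

\section{Proofs from Section \ref{sec:tight}}

The first lemma lets us prescribe, for each person separately, what the other records reveal in addition to their attributes.

\begin{lemma}\label{lem:plant}
Let $n\ge2$ and let $(B_1,\dots,B_n,W_1,\dots,W_n,Y)$ be finitely valued. There are records $X_1,\dots,X_n$ such that $B_i$ is a function of $X_i$, the output $Y$ is a function of $X$, and the law of $(B_i,Y)$ given $X_{-i}$ equals its law given $(B_{-i},W_i)$, for every $i$.
\end{lemma}

\begin{proof}
Identify the range of $Y$, and the range of each $W_i$, with a cyclic group. Split $Y$ into $n$ shares that are uniform subject to summing to $Y$, and give one share to each person. Split each $W_i$ in the same way among the $n-1$ people other than $i$. Use independent randomness for each splitting. The record $X_i$ consists of $B_i$ and the shares held by person $i$.

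The records $X_{-i}$ contain $B_{-i}$ and all shares of $W_i$. They lack one share of $Y$ and one share of each $W_j$ with $j\ne i$. Any proper subset of the shares of a secret is uniform and independent of the original variables. So $X_{-i}$ is equivalent to $(B_{-i},W_i)$ together with independent noise.
\end{proof}

We also use the soft-covering lemma in the following form \cite{wyner,cuff}. Let $(B,G)$ be finitely valued and let $R>I(B;G)$. Draw a codebook of at least $e^{nR}$ words independently from $P_G^n$. Pass a uniformly chosen codeword through $n$ independent copies of the channel $P_{B\mid G}$. The expected total variation distance between the output law, given the codebook, and $P_B^n$ tends to zero as $n\to\infty$.

\begin{proof}[Proof of Theorem \ref{thm:template}]
\emph{Part 1.} Let $i$ be uniform on $[n]$ and independent of everything else. Set
\[
\Theta=(i,B_1,\dots,B_{i-1}),\qquad W=(i,X_{-i}),\qquad B=B_i,\qquad G=\psi_i(Y).
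\]
This template has the tables of the instance. Its cost is at most $\info/n$, by data processing and the chain rule.

\medskip\noindent\emph{Part 2.} Draw $(\Theta,G)$ from the template and set $Y=G$. Draw the pairs $(B_i,W_i)$ independently from the law of $(B,W)$ given $(\Theta,G)$. Each tuple $(\Theta,W_i,B_i,Y)$ then has the law of the template.

Because the cost is zero, the law of $B_j$ given $(\Theta,G)$ depends only on $\Theta$. Thus $B_{-i}$ is independent of $(W_i,B_i,Y)$ given $\Theta$. Since $\Theta$ is a function of $W_i$, the law of $(B_i,Y)$ given $(B_{-i},W_i)$ equals its law given $W_i$. Lemma \ref{lem:plant} completes the proof.

\medskip\noindent\emph{Part 3.} Fix $\gamma>0$ and let $R_\theta=I(B;G\mid\Theta=\theta)$. For each $\theta$, draw a codebook of $\lceil e^{n(R_\theta+\gamma)}\rceil$ words from $P_{G\mid\theta}^n$. Given the codebooks, draw $\Theta$, and let $Y=(G_1,\dots,G_n)$ be a uniformly chosen word of its codebook. Draw the pairs $(B_i,W_i)$ independently from the law of $(B,W)$ given $\Theta$ and $G=G_i$. Set $\psi_i(Y)=G_i$. For every choice of codebooks, $H(Y)\le n(R+\gamma)+O(1)$.

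Compare the law of $(B_{-i},W_i,B_i,G_i)$ with the following \emph{ideal} law: $(W_i,B_i,G_i)$ follows the template, and given these variables $B_{-i}$ has law $P_{B\mid\Theta}^{n-1}$. Fix $i$, $\theta$ and a symbol $a$ with $P(G=a\mid\theta)>0$. The fraction of words in codebook $\theta$ whose $i$th symbol is $a$ converges in probability to $P(G=a\mid\theta)$. With probability tending to one, there are therefore at least $e^{(n-1)(R_\theta+\gamma/2)}$ such words. Their other coordinates are independent draws from $P_{G\mid\theta}$, so soft covering applies to the law of $B_{-i}$ given $\Theta=\theta$ and $G_i=a$. Under this conditioning, $(B_i,W_i)$ has its ideal law and is independent of $B_{-i}$. The expected distance to the ideal law thus tends to zero, and it is the same for every $i$. Fix codebooks for which the average distance over $i$ is $o(1)$, and apply Lemma \ref{lem:plant}. The actual tables converge.

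For the counterfactual tables, put $V=(B_{-i},W_i)$. A law $P$ of $(V,B,G)$ determines the counterfactual table as a marginal of $P_{VB}P_{G\mid V}$. For two such laws,
\begin{align*}
\TV(P_{VB}P_{G\mid V},\,Q_{VB}Q_{G\mid V})
&\le\TV(P_VP_{G\mid V},\,P_VQ_{G\mid V})+\TV(P_{VB},Q_{VB})\\
&\le\TV(P_{VG},Q_{VG})+\TV(P_V,Q_V)+\TV(P_{VB},Q_{VB})\le3\,\TV(P,Q).
\end{align*}
The ideal law yields the counterfactual table of the template, as in part 2. So these tables converge as well. Finally, let $\gamma$ tend to zero sufficiently slowly.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $K=e^\epsilon$. We construct templates with constant $\Theta$ in which $B$ is uniform on $[m]$ and $G$ is a subset of $[m]$ independent of $B$. They have cost zero, and every actual posterior equals $1/m$. They will also satisfy
\begin{equation}\label{eq:goal}
P(B=b,\ G'=\omega)\le\frac1K\,P(B=b,\ G=\omega)\qquad\text{whenever }b\in\omega.
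\end{equation}
The event $B\in G$ is then a confident breach.

\medskip\noindent\emph{First template, for $K^2\le m$ or $K=2$.} Let $j=\lceil K\rceil\le m$. Let $G$ be a uniform subset of size $m-j+1$, independent of $B$. Put $W=G\setminus\{B\}$ if $B\in G$, and $W=(B,G)$ otherwise.

In the second case $G'=G$, so $B\notin G'$. In the first case, given $W$, the value $B$ is uniform on the $j$ points outside $W$, and $G=W\cup\{B\}$. Then $B\in G'$ holds exactly when $G'=G$, which has conditional probability $1/j$. This proves \eqref{eq:goal}. For $K=2$ we get $P(B\in G)=(m-1)/m$. For $K^2\le m$ we get
\[
P(B\in G)=\frac{m-j+1}{m}\ge\frac{m-K}{m}\ge\frac{m-1}{m+K}.
\]

\medskip\noindent\emph{Second template, for $K^2>m$.} Put $s^*=m(m-1)/(K+m)\in(0,m-1)$ and $\ell=\lfloor s^*\rfloor$. Below, $s$ ranges over $\{\ell,\ell+1\}$. Let $c_s=m-1-s$. Since $K^2>m$,
\[
0\le c_s<m-s^*=\frac{m(K+1)}{K+m}<K.
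\]
Let $\beta$ be the distribution on $\{\ell,\ell+1\}$ with mean $s^*$. Let $w$ be the distribution with $w_s$ proportional to $(m-s)\beta_s$; its mean is at most $s^*$. Define
\[
\delta=\sum_sw_s\frac{c_s}{K}\ \ge\ \frac{m-1-s^*}{K}=\frac{m-1}{K+m},
\qquad\kappa_s=\frac{s}{m-s}\,w_s\Big(1-\frac{c_s}{K}\Big).
\]
Then $\kappa/\delta$ is a probability distribution on positive integers, because
\[
\sum_s\kappa_s-\delta=\sum_sw_s\,\frac{sK-mc_s}{K(m-s)}=\frac{K+m}{K}\sum_sw_s\,\frac{s-s^*}{m-s}=0.
\]

Draw $s\sim w$ and $s'\sim\kappa/\delta$ independently. Choose a uniform set $T\subseteq[m]$ of size $s$, a uniform subset $C\subseteq T$ of size $s'-1$, and a uniform point $u\notin T$. This is possible since $0\le s'-1\le\ell\le s\le m-1$. Let $W=(T,C,u)$. Given $W$, set
\[
(B,G)=\begin{cases}(r,\ C\cup\{r\})&\text{with probability }1/K,\text{ for each of the $c_s$ values }r\notin T\cup\{u\},\\ (u,\ T)&\text{with probability }1-c_s/K.\end{cases}
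\]
For each size $t\in\{\ell,\ell+1\}$,
\[
P(B\in G,\ |G|=t)=\kappa_t,\qquad P(B\notin G,\ |G|=t)=w_t(1-c_t/K).
\]
These are in the proportion $t:(m-t)$. The construction is invariant under permutations of $[m]$, so $B$ is uniform given $G$. Also $P(B\in G)=\delta$.

Given $W$, the point $u$ belongs to none of the possible sets $G$. Each $r\notin T\cup\{u\}$ belongs only to $C\cup\{r\}$. Thus $B\in G'$ holds exactly when $B\in G$ and $G'=G$. This gives \eqref{eq:goal} with equality.

\medskip\noindent\emph{Enlarging the alphabet.} Let $\sigma$ be an independent uniform permutation of $[N]$. Replace either template by
\[
\big((\Theta,\sigma),\ (W,\sigma),\ \sigma(B),\ \sigma(G)\big).
\]
The cost remains zero, the attribute becomes uniform on $[N]$, and the counterfactual set is $\sigma(G')$. Averaging over $\sigma$ preserves \eqref{eq:goal}. It also preserves the identity $P(B=b,G=\omega)=P(G=\omega)/m$ for $b\in\omega$, and the probability of $B\in G$. Part 2 of Theorem \ref{thm:template} gives the result.
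\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:guesslower}]
We use templates in which $G$ is a single point, and record the pair $\big(P(B=G),\,P(B=G')\big)$.
\begin{itemize}
\item The template with $B=G=1$ gives $(1,1)$.
\item The first template above, with $m=K=2$, gives $(1/2,\,1/4)$.
\item For $m\ge3$, the second template with $K=m(m-2)$ has $K^2>m$ and $s^*=1$. It gives $\big(1/m,\ 1/(m^2(m-2))\big)$.
\end{itemize}
A mixture of templates of cost zero has cost zero, once the choice of component is included in $\Theta$ and $W$.

For $x\ge1/2$, mix the first two items with weights $2x-1$ and $2-2x$. This gives $(x,x')$ with $x'=(3x-1)/2$. For $x\le1/3$, mix the third item for $m=\lfloor1/x\rfloor$ and for $m+1$ so that the first coordinate is $x$. Then $x'\le1/(m^2(m-2))$. In both cases $0<x'\le x$.

Now apply a uniform permutation of $[N]$ as in the previous proof, where $N\ge1/x'$ and $[N]$ contains all values used. By symmetry, the actual posterior assigns $x$ to the released value and $(1-x)/(N-1)$ to each other value. The counterfactual posterior has the same form with $x'$ in place of $x$. Since $x\ge x'\ge1/N$, guessing the released value is optimal in both worlds. Part 2 of Theorem \ref{thm:template} finishes the proof.
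\end{proof}

\end{document}
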